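# Three full buffers but never four: sharp boundary estimates for regulated matching systems in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markovian $K$-class matching system with reneging of Xie and Figueroa-López, with $K$ fixed, arrival rates $\lambda_0n+O(\sqrt n)$, and finite buffers of order $\sqrt n$. Consider a face of the state space on which $p$ given queues are full and $q\ge1$ given queues are empty. We find the exact order of its stationary probability and of the probability of visiting it in a fixed window of positive times. The stationary probability has order $n^{-\theta_{p,q}-(q-1)/2}$, where $\theta_{p,q}$ is the exponent for $p$ independent Brownian motions to stay above $q$ others. At positive times the limiting diffusion reaches states with three full buffers if $K\ge4$, but never states with four. We deduce on exactly which faces the transition rates can be changed arbitrarily without changing the limit started off the face. For $K\ge5$ these include the faces with four full buffers, where the worst-case error has exact order $n^{1-\theta_{4,1}}$ and decays more slowly than $n^{-0.23}$.

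## 1. Introduction

In an assembly operation, or on a platform that forms teams, a match needs one agent from each of $K$ classes. Agents wait in separate queues, may lose patience, and are turned away when their buffer is full. A shortage in one class holds up all the others, so buffers tend to fill together. This paper measures how often they do.

Xie and Figueroa-López [1] study the heavy-traffic limit of this system through its infinitesimal generator. They single out the mixed boundary, where some queues are full and others are not, as a main difficulty, and they specify rates and boundary conditions on all of it. We ask how much of that specification a limit theorem needs, and what accuracy remains when the rest is dropped.

We obtain three results, for Poisson arrivals, exponential patience, fixed $K$ and finite buffers of order $\sqrt n$.

First, we determine up to constant factors the stationary probability and the hitting probability of every face. One given buffer is full with stationary probability of order $n^{-1/2}$. Two are full with probability of order $n^{-3/4}$, although such states make up a fraction of order $n^{-1}$ of the state space. For three and four buffers the exponents are numerically about $0.913$ and $1.03$.

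Second, we list the faces that the limiting diffusion reaches. Three buffers can be full at once, a condition of codimension three. Four cannot, however large $K$ is. A full buffer never coincides with two empty queues.

Third, we find how far the limit theorem extends. It survives arbitrary changes of the rates on a face exactly when that face is not reached, and we give matching upper and lower bounds for the resulting error. An example shows that for $K\ge3$ the boundary conditions of [1] do not determine the limit.

Assembly-like queues go back to Harrison [2]. In [3] and [4], bounds and approximations are developed for throughput and inventory under finite capacity. In [5], Xie proves a heavy-traffic limit for the present system without buffers. For $K=2$ the system is a birth-and-death chain, and our questions are elementary. We know of no earlier sharp estimates for simultaneous blocking when $K\ge3$.

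The closest earlier ideas come from reflected walks. Near a face with one empty queue, and without reneging, the vacant buffer spaces form a fork-join queue, whose two-server case is solved in [6]. This is a multidimensional Lindley process. In [7] and [8], the recurrence of such processes is related by time reversal to exit times from cones, and we borrow that idea. In [9], corner attainability is settled for planar wedges, which covers the qualitative question for $K=3$. Sufficient conditions in orthants appear in [10].

The cone exponents themselves are not ours. For $q=1$ they belong to the pursuit problem of Bramson and Griffeath [11]. Li and Shao [12] proved that the exponent exceeds one for five pursuers, and Ratzkin and Treibergs [13] proved it for four. We also use the random walk asymptotics of Denisov and Wachtel [14].

The Lindley picture does not by itself give our estimates. Every class is sometimes full and sometimes empty, faces with several empty queues need an additional local estimate, and reneging destroys the time-reversal identity. We handle reneging by a change of measure that loses only a constant factor on events of polynomially small probability.

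Section 2 describes the model. Section 3 gives the scaling, the limit process and the exponents. Section 4 contains the main theorem, its proof and its consequences.

**Notation.** We write $e_i$ for the unit vectors of $\mathbb R^K$, $\mathbf 1$ for their sum, and $\mathbf 1_I=\sum_{i\in I}e_i$. Let $|y|=\max_i|y_i|$ and $\|y\|_J=\max_{j\in J}y_j-\min_{j\in J}y_j$, with the subscript omitted when $J=\{1,\dots,K\}$. Positive constants $c,C$ may change from line to line. They may depend on the model parameters and on fixed times, but not on $n$ or the initial state. Estimates are asserted for large $n$, and $f\asymp g$ means $cg\le f\le Cg$. Weak convergence is denoted by $\Rightarrow$.

## 2. Basic Model

Fix $K\ge2$. In the $n$th system, class $i$ has a buffer of size $b_i^n\in\mathbb N$ and Poisson arrivals of rate $\lambda_i^n$. Each waiting agent of class $i$ reneges at rate $\delta_i^n\ge0$. All clocks are independent. As soon as every class is present, one agent of each class leaves. The queue length vector $Q^n$ therefore lives on
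$$E^n=\{x\in\mathbb Z^K:\ 0\le x_i\le b_i^n,\ \min_ix_i=0\}.$$

An arrival of class $i$ sends $x$ to $T_ix$. Here $T_ix=x$ if $x_i=b_i^n$, and otherwise $T_ix=x+e_i-\min_k(x+e_i)_k\,\mathbf 1$. Thus $Q^n$ moves from $x$ to $T_ix$ at rate $\lambda_i^n$, and to $x-e_i$ at rate $\delta_i^nx_i$.

Arrivals can imitate an abandonment:
$$\text{if }x_i\ge1,\text{ some sequence of }K-1\text{ arrivals leads from }x\text{ to }x-e_i.\tag{1}$$
Indeed, send one agent to each empty queue, which produces one match, and then one agent to each remaining queue other than $i$. Every state can also be reached from $0$ by arrivals. Hence $Q^n$ is irreducible, even without reneging. Let $\pi^n$ be its stationary distribution.

Fix disjoint sets of classes $I$ and $J$, with $p=|I|\ge0$ and $q=|J|\ge1$. They define the *face*
$$F^n=\{x\in E^n:\ x_i=b_i^n\text{ for }i\in I,\ \ x_j=0\text{ for }j\in J\}.$$

## 3. Asymptotic Framework

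We work throughout in the regime of [1], restricted to finite buffers and allowing zero reneging rates.

**Assumption 1** (Buffers). $b_i^n/\sqrt n\to b_i\in(0,\infty)$ for each $i$.

**Assumption 2** (Heavy traffic). For some $\lambda_0>0$ and each $i$, we have $(\lambda_i^n-\lambda_0n)/\sqrt n\to\beta_i\in\mathbb R$ and $\delta_i^n\to\delta_i\in[0,\infty)$.

Put $\hat Q^n=Q^n/\sqrt n$, $b_*^n=\min_ib_i^n$ and $b_*=\min_ib_i$. Define $E,F\subset\mathbb R^K$ like $E^n,F^n$, with $b_i$ in place of $b_i^n$. For $x\in E$ and continuous $w$ with $w(0)=0$, consider
$$X_i(t)=x_i+w_i(t)-\delta_i\int_0^tX_i(s)\,ds-L_i(t)-R(t),\qquad X(t)\in E.\tag{2}$$
Here $R$ is scalar, and $L_i$ is nondecreasing, starts at $0$, and increases only when $X_i=b_i$.

This is the coupled equation proposed in the closing discussion of [1], where its analysis is deferred to later work. The term $R$ is absent from the equation displayed in Theorem 1 of [1], but it is needed. For $K=2$ that equation gives $dX_1=\beta_1dt$ while $X_2>0=X_1$, so its solution leaves $E$ when $\beta_1\ne0$. We therefore prove the convergence statement that we use.

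**Proposition 1.** *Equation (2) has a unique continuous solution, and $X=\Gamma(x,w)$ depends continuously on $(x,w)$ for locally uniform convergence. If $\hat Q^n(0)\to x$, then $\hat Q^n\Rightarrow\Gamma(x,w)$ with $w(t)=\beta t+\sqrt{\lambda_0}\,W(t)$, where $W$ is a standard Brownian motion in $\mathbb R^K$.*

*Proof.* For two solutions, put $\Delta_i=(X_i+R)-(X_i'+R')$ and $D=\max_i\Delta_i$. These functions are continuous, have finite variation and vanish at $0$.

At each time some maximizer $i$ satisfies $X_i\ge X_i'$ and $X_i'<b_i$. This is clear if $\max_i(X_i-X_i')>0$. Otherwise any $i$ with $X_i'=0$ is such a maximizer. On the set of times where $i$ has these properties, $dD=d\Delta_i\le0$. So $D\le0$, and by symmetry $\Delta=0$. Since $X$ and $X'$ both have minimum zero, the solutions agree.

Next consider a continuous solution, or a scaled path of the queue written in the form (2). Let $z_i=w_i-\delta_i\int X_i$, and suppose each $z_i$ oscillates by at most $\varepsilon<b_*/2$ on $[s,t]$. Since $R=\min_i(x_i+z_i-L_i)$, we have $R(v)\le R(u)+\varepsilon$ for $s\le u\le v\le t$.

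If $L_i(v)>L_i(s)$, let $u$ be the first time with $L_i(u)=L_i(v)$. Then $X_i(u)=b_i$, so $X_i(v)\ge b_i-2\varepsilon>0$. A class that is empty at $v$ therefore has $L_i(v)=L_i(s)$, which gives $R(v)\ge R(s)-\varepsilon$ for all $v\in[s,t]$. For a class with $L_i(v)>L_i(s)$, equation (2) on $[s,u]$ now gives $L_i(v)-L_i(s)\le2\varepsilon$.

Consequently, when the data converge and the limiting $w$ is continuous, the paths $(X,L,R)$ are asymptotically equicontinuous. Every limit point solves (2), so the paths converge by uniqueness.

The process $\hat Q^n$ satisfies (2) with parameters $b_i^n/\sqrt n$ and $\delta_i^n$. Its input is the arrival process, centered by $\lambda_0nt$ and divided by $\sqrt n$, minus a reneging martingale of variance $O(n^{-1/2})$. This input converges weakly to $\beta t+\sqrt{\lambda_0}W$. Skorokhod's representation gives the weak convergence, and also existence for a dense set of inputs. The previous paragraph then gives existence for all inputs, and continuity. ∎

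From now on $X$ denotes this diffusion limit. For $p\ge1$, define the convex cone
$$\mathcal C=\{y\in\mathbb R^K:\ y_i>y_j\text{ for all }i\in I,\ j\in J\}.$$
By [15, 16] there is $\theta_{p,q}>0$ such that, for each $y\in\mathcal C$,
$$\mathbb P\big(y+W(s)\in\mathcal C\text{ for all }s\le t\big)\sim c(y)\,t^{-\theta_{p,q}},\qquad t\to\infty.\tag{3}$$
These exponents are symmetric in $(p,q)$ and nondecreasing in each argument. For $p=0$ put $\mathcal C=\mathbb R^K$ and $\theta_{0,q}=0$. From [13, Sections 2 and 3] we quote
$$\theta_{1,1}=\tfrac12,\qquad\theta_{2,1}=\tfrac34,\qquad\theta_{3,1}<1<\theta_{4,1}.$$

Write $\theta=\theta_{p,q}$, and define the exponent of the face by
$$\gamma=\theta_{p,q}+\frac{q-1}2.$$
If $p\ge1$ and $q\ge2$, then $\gamma\ge5/4$. Hence
$$\begin{aligned}\gamma<1&\iff(p,q)\in\{(0,1),(0,2),(1,1),(2,1),(3,1)\},\\ \gamma=1&\iff(p,q)=(0,3).\end{aligned}\tag{4}$$

## 4. Asymptotic analysis

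We state the main result first. Put
$$h_n=\begin{cases}1,&\gamma<1,\\1/\log n,&\gamma=1,\\n^{1-\gamma},&\gamma>1.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every face.*

*(i) $\pi^n(F^n)\asymp n^{-\gamma}$.*

*(ii) For fixed $0<t_0<t_1$, uniformly in $x\in E^n$,*
$$\mathbb P_x\big(Q^n(t)\in F^n\text{ for some }t\in[t_0,t_1]\big)\asymp h_n.$$

*(iii) From any initial state, $X$ almost surely visits $F$ at a positive time if $\gamma<1$, and almost surely does not if $\gamma\ge1$.*

*Proof.* We first treat the *reference chain* $Z$ on $E^n$, which at each step applies $T_i$ for a uniformly chosen class $i$. Let $P_0$ be its transition matrix, and put
$$U_0=\sum_{k\ge0}2^{-k-1}P_0^k.$$
For a transition matrix $V$ on $E^n$, consider the bounds
$$\max_xV^m(x,F^n)\le C(1+m\wedge n)^{-\gamma}\quad\text{for all }m\ge0,\tag{U}$$
$$\min_xV^m(x,F^n)\ge c_t\,n^{-\gamma}\quad\text{for each fixed }t>0\text{ and all }m\ge tn.\tag{L}$$
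The maximum is nonincreasing in $m$ and the minimum is nondecreasing. So it suffices to treat $m\le n$ and $t\le1$.

Steps 1–3 prove these bounds for $U_0$, and Step 4 transfers them to the true system. Steps 5 and 6 deduce the theorem.

***Step 1: random walk estimates.*** Let $S(k)\in\mathbb Z^K$ count the classes in $k$ independent uniform draws, and put $S^*(\ell)=\max_{k\le\ell}\|S(k)\|$. Let $\zeta$ be the first $k$ with $S_i(k)<S_j(k)$ for some $i\in I$, $j\in J$. This is the exit time of $\mathbf 1_I+S$ from $\mathcal C$.

We use the following case of [14, Theorem 1 and Corollary 2]. Take a centered walk with bounded steps and covariance a positive multiple of the identity, started in a proper open convex cone. Suppose it can reach arbitrarily distant points of a fixed interior ray without exiting. Then it survives $\ell$ steps with probability asymptotic to $c\ell^{-\theta}$, where $c>0$ and $\theta$ is the Brownian exponent of the cone. Given survival, its rescaled path converges weakly in the uniform norm, and the limiting endpoint has a density on the cone.

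For $p\ge1$ this applies to the projection of $\mathbf 1_I+S$ on $\mathbf 1^\perp$. The ray condition holds because the classes of $I$ may be drawn in turn. Thus $\mathbb P(\zeta>\ell)\le C\ell^{-\theta}$, and there are $M<\infty$ and $\eta\in(0,1)$ such that, for large $\ell$,
$$\mathbb P\big(\zeta>\ell,\ S^*(\ell)\le M\sqrt\ell,\ S_i(\ell)-S_j(\ell)\ge\eta\sqrt\ell\ \ \forall i\in I,j\in J\big)\ge c\ell^{-\theta}.\tag{5}$$
Both statements are immediate for $p=0$.

The differences of the coordinates in $J$ form a genuinely $(q-1)$-dimensional walk. The standard bound on point probabilities gives
$$\sup_w\mathbb P(\|S(\ell)+w\|_J=0)\le C\ell^{-(q-1)/2}.\tag{6}$$
For fixed $M_1$, large $\ell$ and $z\in\mathbb Z^K$, Stirling's formula gives
$$\mathbb P(S(\ell)=z)\ge c\ell^{-(K-1)/2}\quad\text{if }\textstyle\sum_iz_i=\ell\text{ and }\|z\|\le M_1\sqrt\ell.\tag{7}$$

We need two consequences. First, there is $M'$ such that
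$$\mathbb P\big(\|S(\ell)+w\|_J=0,\ S^*(\ell)\le M'\sqrt\ell\big)\ge c\ell^{-(q-1)/2}\tag{8}$$
whenever $\ell$ is large, $w\in\mathbb Z^K$, $\|w\|_J\le(M+2)\sqrt\ell$, and $K$ divides both $\ell$ and $\sum_iw_i$.

Indeed, at least $c\ell^{(K-q)/2}$ of the vectors in (7), with $M_1=M+3$, satisfy $\|z+w\|_J=0$. This proves (8) without the constraint on $S^*$. If that constraint fails, one half of the walk fluctuates by more than $M'\sqrt\ell/2$. Apply Doob's inequality to that half and (6) to the other. The probability removed is at most $C(M')^{-2}\ell^{-(q-1)/2}$, so a large $M'$ works.

Second, for all $\ell\ge0$, $r\ge0$ and $w$,
$$\mathbb P\big(\zeta>\ell,\ \|S(\ell)+w\|_J=0,\ \|S(\ell)\|\ge r\big)\le C(1+\ell+r^2)^{-\gamma}.\tag{9}$$
To prove this, fix $d>2\gamma+2$ and cut the walk at the powers of two. The increment after time $2^a$ is independent of $\{\zeta>2^a\}$, so Minkowski's inequality gives
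$$\mathbb E\big[\|S(\ell)\|^d;\zeta>\ell\big]^{1/d}\le1+C\sum_{1\le2^a<\ell}2^{a/2-a\theta/d}\le C\ell^{1/2-\theta/d}.$$

The case $\ell\le2$ of (9) is trivial. For $\ell\ge3$, split the walk into three nearly equal pieces and require survival only during the first. Applying (6) to the third piece gives the bound $C\ell^{-\gamma}$.

If $\|S(\ell)\|\ge r>0$, some piece has an increment of seminorm at least $r/3$. Apply (6) to the second or third piece, choosing one different from that piece. Apply Markov's inequality to the large increment, using the moment bound above if it is the first. This gives $C\ell^{-\gamma}(\sqrt\ell/r)^d$. The two bounds together imply (9).

***Step 2: the upper bound for the reference chain.*** Let $A(k,k']$ be the vector of arrival counts in steps $k+1,\dots,k'$, and let $R(k,k']$ be the number of matches in these steps. Then
$$Z_i(k')\le Z_i(k)+A_i(k,k']-R(k,k'],\tag{10}$$
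with equality if queue $i$ is not full at any time in $(k,k']$. Applying (10) to a class that is empty at time $k$ gives $R(k,k']\le\max_lA_l(k,k']$. Hence
$$Z_i(k')\ge Z_i(k)-\|A(k,k']\|\quad\text{if queue }i\text{ is not full during }(k,k'].\tag{11}$$

Let $m\le n$ and $r=\lfloor b_*^n/3\rfloor$. Define stopping times $u_0=0$ and
$$u_{a+1}=\min\{k>u_a:\ \|A(u_a,k]\|\ge r\}.$$
Suppose $Z(m)\in F^n$. Let $a$ be the largest index with $u_a\le m$ and $\|A(u_a,m]\|\ge r$, or $a=0$ if there is none.

Between consecutive stopping times all increments have seminorm at most $2r$. By the maximality of $a$, it follows that $\|A(k,m]\|<3r\le b_*^n$ for all $k\in[u_a,m]$. So no queue in $J$ is full during $[u_a,m]$. Otherwise (11), applied from the last time it is full, would make it nonempty at $m$.

For $k\in[u_a,m]$, $i\in I$ and $j\in J$, relation (10) now yields
$$A_i(k,m]\ge R(k,m]=Z_j(k)+A_j(k,m].$$
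Put $\ell=m-u_a$ and reverse time by setting $S(k)=A(m-k,m]$. The last display shows that $\zeta>\ell$ and $\|S(\ell)+Z(u_a)\|_J=0$. If $a\ge1$, then also $\|S(\ell)\|\ge r$.

Take a union bound over $a$. For each fixed $a$, given the past at $u_a$, the reversed walk has the law used in Step 1. So (9) gives
$$P_0^m(x,F^n)\le C(1+m)^{-\gamma}+Cr^{-2\gamma}\sum_{a\ge1}\mathbb P(u_a\le n).$$
The gaps $u_{a+1}-u_a$ are i.i.d., and each exceeds $n$ with probability at least $c$ by Donsker's theorem. The sum is therefore bounded, and $P_0$ satisfies (U).

Finally, $U_0^m=\mathbb E\,P_0^{N_m}$, where $N_m$ is a sum of $m$ independent geometric variables of mean one. Since $\mathbb P(N_m<m/2)\le e^{-cm}$, the matrix $U_0$ also satisfies (U).

***Step 3: the lower bound for the reference chain.*** Let $v^n$ be the state in which the queues of $J$ are empty and all others are full. Let $\ell$ be a large multiple of $K$. Take $y\in E^n$ such that $|y-v^n|\le\sqrt\ell$ and $K$ divides $\sum_iy_i$. We impose one condition on each of three consecutive blocks of $S$ of length $\ell$.

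1. The first block satisfies the event in (5).
2. In the second block, $\|S(\ell+k)-S(\ell)-(M'+1)k\ell^{-1/2}\mathbf 1_I\|\le\eta\sqrt\ell$ for all $k\le\ell$. This has probability at least $c$ by Donsker's theorem.
3. The third block satisfies the event in (8) with $w=y+S(2\ell)$. The first two conditions ensure that $\|w\|_J\le(M+2)\sqrt\ell$.

Put $H=M+2M'+2$. With probability at least $c\ell^{-\gamma}$ we obtain
$$\begin{gathered}\zeta>3\ell,\qquad\|y+S(3\ell)\|_J=0,\qquad S^*(3\ell)\le H\sqrt\ell,\\ S_i(3\ell)-S_j(3\ell)\ge\sqrt\ell\quad(i\in I,\ j\in J).\end{gathered}\tag{12}$$

Start $Z$ at $y$ and set $S(k)=A(3\ell-k,3\ell]$. We claim that (12) forces $Z(3\ell)\in F^n$, provided that $(2H+1)\sqrt\ell<b_*^n$.

All increments of $A$ in this period have seminorm at most $2H\sqrt\ell$. For a queue outside $J$, apply (11) from its most recent full time, or from time $0$. This shows that it never empties, so some queue in $J$ is empty at every time. Up to and including the first time a queue in $J$ is full,
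$$\|Z(k)\|_J=\|y+A(0,k]\|_J<b_*^n.$$
Hence no queue in $J$ ever fills. It follows that $\|Z(3\ell)\|_J=0$, so all queues in $J$ end empty.

Applying (10) to a class of $J$ that is empty at time $k$ gives $R(k,3\ell]\le\max_{j\in J}A_j(k,3\ell]$. For $i\in I$, let $k$ be the last time queue $i$ is full, or $k=0$ if there is none. Then
$$Z_i(3\ell)\ge Z_i(k)+A_i(k,3\ell]-\max_{j\in J}A_j(k,3\ell]\ge b_i^n.$$
The last inequality uses $\zeta>3\ell$ in the first case, and the last condition of (12) in the second. This proves the claim.

It remains to reach a suitable $y$. Given $t$, choose $\kappa\in(0,t/8)$ with $(2H+1)\sqrt\kappa<b_*$, and let $\ell=K\lfloor\kappa n/K\rfloor$. Suppose $Z(0)/\sqrt n\to x$. The proof of Proposition 1, with $\delta=0$, gives
$$Z(\lfloor n\,\cdot\rfloor)/\sqrt n\Rightarrow\Gamma(x,W/\sqrt K).$$
Here we use that adding a multiple of $\mathbf 1$ to the input changes only $R$.

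The set $E$ is star-shaped about $0$, so it contains a continuous path $\phi$ with $\phi(0)=x$ and $\phi(\kappa)=\lim v^n/\sqrt n$. Taking $L=R=0$ shows that $\Gamma(x,\phi-x)=\phi$. By continuity of $\Gamma$, full support of Wiener measure and compactness of $E$,
$$\min_{x\in E^n}\mathbb P_x\big(|Z(\ell)-v^n|\le\sqrt\ell/2\big)\ge c.$$

Fewer than $K$ further arrivals to empty queues make the coordinate sum divisible by $K$. One step of $U_0$ achieves this with probability at least $(2K)^{-K}$. Therefore
$$\min_x\,(P_0^\ell U_0P_0^{3\ell})(x,F^n)\ge cn^{-\gamma}.$$
These matrices commute, so the same bound holds for $P_0^kU_0$ whenever $k\ge4\ell$. For $m\ge tn$ we have $\mathbb P(N_{m-1}\ge4\ell)\ge1/2$. Thus $U_0$ satisfies (L).

***Step 4: unequal rates and reneging.*** Uniformize $Q^n$ at rate $\nu=\sum_i(\lambda_i^n+\delta_i^nb_i^n)=K\lambda_0n+O(\sqrt n)$, and call the resulting transition matrix $P$. Then
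$$U=\sum_{k\ge0}2^{-k-1}P^k$$
is the transition matrix of $Q^n$ observed at the points $\sigma_1<\sigma_2<\cdots$ of an independent Poisson process of rate $\nu$.

By (1), for some $\varepsilon=C/\sqrt n$ we have the entrywise inequalities
$$(1-\varepsilon)P_0\le P\le\psi(P_0),\qquad\psi(z)=z+\varepsilon(1+z+z^{K-1}).\tag{13}$$
Write $1/(2-\psi(z))=\sum_ka_k2^{-k-1}z^k$, with $a_k=0$ for $k<0$. Then $a_0=2/(2-\varepsilon)$ and
$$(2-\varepsilon)a_k=2(1+\varepsilon)a_{k-1}+2^{K-1}\varepsilon a_{k-K+1},\qquad k\ge1.$$
By induction $a_k\le e^{C\varepsilon(k+1)}$. So for some $\varepsilon'=C/\sqrt n$,
$$\sum_k2^{-k-1}e^{-\varepsilon'(k+1)}P_0^k\le U\le\sum_k2^{-k-1}e^{\varepsilon'(k+1)}P_0^k.\tag{14}$$

All entries of $U_0$ are positive, so we may put $\rho(x,y)=U(x,y)/U_0(x,y)$. Fix $x$, let $\mathbb P(N=k)=2^{-k-1}$, and draw $Y$ from $P_0^N(x,\cdot)$. By (14), $\rho(x,Y)$ lies between the two conditional expectations $\mathbb E[e^{\pm\varepsilon'(N+1)}\mid Y]$. For $\xi=\log\rho(x,Y)$, Jensen's inequality gives
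$$\mathbb E\,e^{|\xi|/(2\varepsilon')}\le\mathbb E\,e^{(N+1)/2}<\infty.$$
Also $\mathbb Ee^\xi=1$, and $|e^{r\xi}-1-r(e^\xi-1)|\le r^2\xi^2e^{|r\xi|}$ for $|r|\ge1$. Hence
$$\sum_yU_0(x,y)\rho(x,y)^r\le e^{Cr^2/n},\qquad1\le|r|\le1/(4\varepsilon').\tag{15}$$

Now let $Y_0=x,Y_1,\dots,Y_m$ be a chain with matrix $U_0$, where $1\le m\le n$. Put $\Lambda=\prod_{k=1}^m\rho(Y_{k-1},Y_k)$ and $\mathcal E=\{Y_m\in F^n\}$. We claim that
$$\mathbb E[\Lambda^{\pm1};\mathcal E]\le Cm^{-\gamma}.\tag{16}$$
We use Hölder's inequality with a different exponent on each time scale.

Let $m_a=\lfloor m2^{-a}\rfloor$ and $a^*=\lfloor\log_2m\rfloor+1$. For $1\le a\le a^*$, let $\Lambda_a$ be the product of the factors with $m-m_{a-1}<k\le m-m_a$. Set $r_a=a^3\sum_{l=1}^{a^*}l^{-3}$. Then
$$\sum_a1/r_a=1,\qquad\sum_aa/r_a\le2,\qquad1\le r_a\le2a^3=O(\log^3n).$$
Condition at time $m-m_a$. Use (U) for the remaining steps and (15) for the steps of block $a$. This gives
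$$\mathbb E[\Lambda_a^{\pm r_a};\mathcal E]\le C(1+m_a)^{-\gamma}e^{Cr_a^2m_{a-1}/n}\le C\,2^{a\gamma}m^{-\gamma},$$
because $r_a^2m_{a-1}/n\le8a^62^{-a}$ is bounded. Hölder's inequality on $\mathcal E$ yields
$$\mathbb E[\Lambda^{\pm1};\mathcal E]\le\prod_a\big(C2^{a\gamma}m^{-\gamma}\big)^{1/r_a}\le C4^\gamma m^{-\gamma},$$
which is (16).

Since $U^m(x,F^n)=\mathbb E[\Lambda;\mathcal E]$, the matrix $U$ satisfies (U). By the Cauchy–Schwarz inequality,
$$U^m(x,F^n)\ge\frac{U_0^m(x,F^n)^2}{\mathbb E[\Lambda^{-1};\mathcal E]},$$
so $U$ also satisfies (L).

***Step 5: proof of (i) and (ii).*** Since $\pi^nU=\pi^n$, part (i) follows from (U) and (L) with $m=n$.

For (ii), put $g_n=\sum_{m=0}^n(1+m)^{-\gamma}$, so that $h_n\asymp n^{1-\gamma}/g_n$. Choose $t_0<s_0<s_1<t_1$. Let $D$ count the integers $k\in[s_0\nu,s_1\nu]$ with $Q^n(\sigma_k)\in F^n$. By (L), $\mathbb ED\ge cn^{1-\gamma}$. By (U) and the Markov property, $\mathbb ED^2\le Cg_n\mathbb ED$. Thus
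$$\mathbb P(D>0)\ge(\mathbb ED)^2/\mathbb ED^2\ge ch_n.$$
All these $\sigma_k$ lie in $[t_0,t_1]$ except with probability $O(e^{-cn})$. This proves the lower bound.

The upper bound is trivial for $\gamma<1$. For $\gamma\ge1$ we compare occupation times. By (U) and Poisson tail bounds,
$$\nu\int_{t_0}^{t_1+1}\mathbb P_x(Q^n(t)\in F^n)\,dt=\sum_k\mathbb P_x\big(\sigma_k\in[t_0,t_1+1],\,Q^n(\sigma_k)\in F^n\big)\le Cn^{1-\gamma}.$$
For $y\in F^n$, uniformization and (13) give
$$\nu\int_0^1\mathbb P_y(Q^n(t)\in F^n)\,dt=\sum_kP^k(y,F^n)\,\mathbb P(\mathrm{Poisson}(\nu)>k)\ge c\sum_{k<b_*^n}P_0^k(y,F^n).$$
By the strong Markov property, it suffices to show that the last sum is at least $cg_n$. For $\gamma>1$ the term $k=0$ is enough.

For $\gamma=1$ we have $(p,q)=(0,3)$. Suppose $k<b_*^n$ arrivals bring the same number $a$ to each class of $J$, and at least $a$ to every other class. There are then at most $a$ matches. A queue that ends empty was never full, so there are also at least $a$ matches. The chain therefore ends in $F^n$.

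For large $k$ divisible by $K$, there are at least $ck^{(K-3)/2}$ such count vectors with seminorm at most $\sqrt k$. By (7), $P_0^k(y,F^n)\ge c/k$. Summing over $k$ gives $c\log n$, as required.

***Step 6: proof of (iii).*** Let $\gamma<1$. The minimum distance of a path from $F$ over $[1,2]$ is continuous in the uniform norm. By (ii) and Proposition 1, $X$ visits $F$ during $[1,2]$ with probability at least $c$, from every initial state. The Markov property then gives a visit almost surely.

For $\gamma\ge1$ we adapt the covering argument for Brownian cone points (cf. [17]). Put
$$B_i(t)=\beta_it+\sqrt{\lambda_0}W_i(t)-\delta_i\int_0^tX_i(s)\,ds.$$
Its drift is bounded. By Girsanov's theorem we may assume, on any finite horizon, that $B$ is a driftless Brownian motion of variance $\lambda_0$.

Suppose $X(t)\in F$ for some $t>0$. There are rationals $0<u<u'<t<u''$ such that no queue in $J$ is full during $[u,t]$. As in Step 2, equation (2) gives
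$$B(t)-B(s)\in\overline{\mathcal C}\quad(u\le s\le t),\qquad\|X(u)+B(t)-B(u)\|_J=0.\tag{17}$$
It suffices to show that, for fixed $u,u',u''$, almost surely no $t\in[u',u'']$ satisfies (17). If $q\ge3$, the second condition requires a Brownian motion of dimension at least two to hit a given point, which has probability zero. This covers $\gamma=1$.

If $\gamma>1$, choose $\alpha<1/2$ with $2\alpha\gamma>1$, and put $d=(u'-u)/2$. Take a grid of mesh $h$ starting at $u'$, and let $t'$ be the last grid point not exceeding $t$. By Hölder continuity, for all small $h$, (17) implies
$$h^\alpha\mathbf 1_I+B(t')-B(s)\in\mathcal C\quad(t'-d\le s\le t'),\qquad\|X(u)+B(t')-B(u)\|_J\le h^\alpha.$$

At a fixed grid point, the first event has probability at most $Ch^{2\alpha\theta}$, by (3) and scaling. Given the first, the second has probability at most $Ch^{\alpha(q-1)}$, because of the independent Gaussian increment over $[u,u+d]$. A union bound over the grid gives $Ch^{2\alpha\gamma-1}\to0$. ∎

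We can now say how far the limit theorem extends. A *modification on $F^n$* is a Markov chain $\tilde Q^n$ on $E^n$ whose rates agree with those of $Q^n$ at every state outside $F^n$. Its rates out of states in $F^n$ are arbitrary. Let $d_T$ be the Wasserstein distance between path laws for the cost $\sup_{t\le T}|\omega(t)-\omega'(t)|$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) The convergence $\tilde Q^n/\sqrt n\Rightarrow X$ holds for all modifications on $F^n$, and all initial states whose scaled limit lies in $E\setminus F$, if and only if $\gamma\ge1$. The exceptions are the five types of face with $\gamma<1$ in (4).*

*(b) If both chains start from $\pi^n$, then for each $T>0$,*
$$\sup_{\tilde Q^n}d_T\big(\tilde Q^n/\sqrt n,\ \hat Q^n\big)\asymp h_n.$$

*Proof.* Couple the chains so that they agree up to the first visit $\tau$ to $F^n$. If $\gamma\ge1$ and $X(0)\notin F$, then Proposition 1 and Theorem 1(iii) give $\mathbb P(\tau\le T)\to0$. This proves the convergence in (a). Under $\pi^n$, stationarity and Theorem 1(ii) give $\mathbb P(\tau\le T)\le Ch_n$. The scaled paths are bounded, so the upper bound in (b) follows.

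For the converse statements, make every state of $F^n$ absorbing, so that $\tilde Q^n=Q^n(\cdot\wedge\tau)$. Consider the 2-Lipschitz functional
$$\Phi(\omega)=\sup_{s,t\in[T/2,T]}|\omega(t)-\omega(s)|.$$
Stopping never increases $\Phi$, and it makes $\Phi$ zero if $\tau\le T/2$.

Apply Theorem 1(ii) to faces of types $(0,1)$ and $(1,1)$. From any state at time $T/2$, queue 1 of $Q^n$ is empty at some time and full at another during $[T/2,T]$ with probability at least $c$. Hence, for any initial law,
$$\mathbb E\,\Phi(\hat Q^n)-\mathbb E\,\Phi(\tilde Q^n/\sqrt n)\ge c\,\mathbb P(\tau\le T/2)\ge ch_n.$$
This proves the lower bound in (b), and rules out convergence when $\gamma<1$. ∎

By a union bound, Theorem 1 and Corollary 1 also hold for a finite union of faces, with the smallest of their exponents. For $1\le p<K$, the set of states with at least $p$ full buffers therefore has exponent $\theta_{p,1}$.

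**Remark 1.** For $K\ge5$ the limit theorem thus extends to all systems that differ from $Q^n$ only when at least four buffers are full. By Corollary 1(b), no single process approximates all of them to within $o(n^{1-\theta_{4,1}})$.

This rate is slow. On its five relevant coordinates, modulo $\mathbf 1$, the cone for $(p,q)=(4,1)$ contains a circular cone in $\mathbb R^4$ with axis $(1,1,1,1,-4)$ and half-angle $\varphi=\arcsin\sqrt{5/8}$. The positive harmonic function vanishing on the boundary of that circular cone is $r^{\pi/\varphi-1}\sin(\pi\vartheta/\varphi)/\sin\vartheta$. The survival exponent is half its degree, so
$$1<\theta_{4,1}\le\tfrac12(\pi/\varphi-1)<1.23.$$
The simulations in [11] suggest $\theta_{4,1}\approx1.03$, corresponding to an error of about $n^{-0.03}$. The computation in [13] gives $\theta_{3,1}\approx0.913$. No proof here uses these numerical values.

**Example 1** (Slowing down on a face). Let $\gamma>0$, and divide all event rates on $F^n$ by $1+s_n$, where $s_n>0$. The new stationary law is proportional to $\pi^n(x)(1+s_n\mathbb 1_{F^n}(x))$. It is therefore asymptotic to $\pi^n$ in total variation exactly when $s_n=o(n^\gamma)$.

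The stationary matching rate is divided by $1+s_n\pi^n(F^n)$. Before the change it equals $\lambda_0n+O(\sqrt n)$, by flow balance for one class and Theorem 1(i). So running at half speed whenever at least $p$ buffers are full, with $1\le p<K$, costs order $n^{1-\theta_{p,1}}$ matches per unit time. This cost has order $n^{1/4}$ for $p=2$, is still unbounded for $p=3$, and tends to zero for $p\ge4$.

**Example 2** (The generator conditions do not identify the limit). Let $K\ge3$. As in [1], take test functions $f\in C^2(\mathbb R^K)$ with $\sum_i\partial_if=0$ on $E$, and with $\nabla f=0$ at every point of $E$ that has a full buffer. Where only queue $j$ is empty, the limiting operator of [1] is
$$\mathcal Af=\sum_i(\beta_i-\delta_is_i)\partial_if+\frac{\lambda_0}2\Big(\sum_{k\ne j}\partial_k^2f+\sum_{k,l\ne j}\partial_k\partial_lf\Big).$$

By Itô's formula, $X$ solves the martingale problem for $\mathcal A$. The two conditions on $f$ remove the $dR$ and $dL$ terms. At almost every time exactly one queue $j$ is empty, and there $d\langle X_j\rangle=0$ and $d\langle X_k,X_l\rangle=\lambda_0(1+\mathbb 1_{k=l})\,dt$ for $k,l\ne j$.

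Now let $s\in E$ have two full buffers. If some queue other than $k$ is empty, then $s_k$ can be moved within $E$ while a buffer stays full. Hence $\partial_k\nabla f(s)=0$. If $s$ has one empty queue, this covers every second derivative in the display. If it has several, the whole Hessian vanishes. In both cases $\mathcal Af(s)=0$.

Therefore $X$, stopped when two buffers are first full together, solves the same martingale problem. By Theorem 1(iii) this stopping time is almost surely finite, so the two solutions differ. For $K\ge4$ one can instead stop at three full buffers.

We close with two comments. First, for $K\ge3$ the diffusion approximation cannot be strengthened to a uniform stationary local limit theorem with a bounded density. A face of type $(2,1)$ has order $n^{(K-3)/2}$ states and mass of order $n^{-3/4}$. Hence
$$n^{(K-1)/2}\max_x\pi^n(x)\ge cn^{1/4}.$$

Second, our estimates identify orders and not leading constants. They do not cover infinite buffers, non-Poisson arrivals, or a number of classes that grows with $n$. Within the stated regime, the exponents depend only on $p$ and $q$.
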